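# Gaussian Process Sampling with an Unknown Product Kernel: Minimax Learning from One Noise-Free Path on Sparse Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes (GPs) with product kernels are standard priors in computer experiments, and sparse grids make them cheap to simulate once the kernel is known. In practice the kernel has to be learned, often from a single realization. This paper determines how well that can be done without a parametric model, stationarity, or a bound on conditioning.

We observe one path of a centered GP on $[0,1]^d$, without noise, at $n$ points fixed in advance. Its kernel is a product of $d$ unknown continuous, strictly positive definite factors of smoothness $\nu\in(0,2]$. For fixed $d\ge3$, we find the exact order of the minimax 2-Wasserstein error in $L_2$ of a learned sampler, over all designs and estimators. It is $n^{-\nu/2}$ for $\nu<1$, $n^{-1/2}\log n$ for $\nu=1$, and $n^{-1/2}\log n/\log\log n$ for $\nu>1$. One generalized sparse grid and one estimator attain all three rates. Cartesian grids lose a power of $n$, and on Latin hypercubes the worst-case error does not tend to zero. For $d=2$, no estimator is consistent throughout the class, even if the whole path is observed.

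## 1 Introduction

*Gaussian processes* (GPs) serve as priors for unknown functions in computer experiments, spatial statistics and Bayesian optimization (Stein, 1999; Santner et al., 2003). Many of their uses require simulated paths. Scalable methods include decoupled sampling (Wilson et al., 2020) and hierarchical expansions (Ding et al., 2021). For product Matérn kernels of smoothness $\nu$, Chen and Tuo (2024) place $n$ inducing points on a sparse grid and bound the 2-Wasserstein error by $n^{-\nu}$ times a power of $\log n$. These guarantees take the kernel as given.

This article treats the kernel as unknown. A deterministic computer code supplies just one realization, and on a bounded domain one realization often fails to identify a covariance. For an isotropic Matérn kernel with $d\le3$, even the variance cannot be estimated consistently when the lengthscale is unknown (Zhang, 2004). Parametric product kernels behave better. Ying (1993) and van der Vaart (1996) estimate the parameters of the product exponential kernel on Cartesian grids. Loh (2005) treats smoothness $3/2$, and Qaqish et al. (2026) study the Gaussian kernel. Nonparametric work on separable covariance functions typically uses many independent paths (Aston et al., 2017; Constantinou et al., 2017).

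The closest earlier work concerns finite Gaussian arrays with Kronecker covariance. Gerard and Hoff (2015) study their triangular equivariance, and Derksen et al. (2022) determine when the maximum likelihood estimator exists. Franks et al. (2021) prove error bounds that do not depend on conditioning. For three or more factors, they need a number of observations exceeding a large multiple of the cube of the longest side. This excludes a single three-way array. As we recall it, a preprint of He and Cheng (2026) lowers the cube to a square by combining a constrained estimator, Lipschitz extension and Gaussian concentration. Lemma A.1 uses that strategy and is proved in full here. These results concern one complete array of fixed shape. They do not say where a continuous field should be observed, or how accurately its law can be learned.

We answer both questions for centered, noise-free processes with continuous, strictly positive definite factors, and for designs fixed in advance. For smoothness $0<\nu\le2$, defined in Section 2.2, put

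$$
r_\nu(n)=\begin{cases}n^{-\nu/2},&\nu<1,\\ n^{-1/2}\log n,&\nu=1,\\ n^{-1/2}\,\dfrac{\log n}{\log\log n},&\nu>1.\end{cases}\tag{1}
$$

The contributions are as follows.

- For fixed $d\ge3$, we learn a sampler with error $O(r_\nu(n))$ from $n$ values of one path on a generalized sparse grid. The method does not use $\nu$, and it is consistent under continuity alone (Theorem A.3).
- No design or estimator has a better worst-case order, including the iterated logarithm (Theorem A.5).
- For $d\ge3$, classical sparse grids are optimal up to logarithms. Cartesian grids are polynomially worse, and Latin hypercubes have worst-case error bounded away from zero (Theorem A.6).
- Three factors are necessary. For $d=2$, the entire path does not determine the kernel (Theorem A.7).

Section 2 gives the background and Section 3 the method. Section 4 compares designs, and Section 5 concludes. The theorems and their proofs are in Appendix A.

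## 2 Background

Constants $c,C$ may depend on $d$ and $\nu$ unless stated otherwise. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. For three-way arrays, $\|\cdot\|$ is the Euclidean norm. We write $\mathbb N=\{1,2,\dots\}$.

### 2.1 GP review

Let $P_K$ be the law of $\mathcal{GP}(0,K)$ on $L_2([0,1]^d)$. The *2-Wasserstein distance* $W_2(P,P')$ is the infimum of $(\mathbb E\|f-f'\|_{L_2}^2)^{1/2}$ over couplings of $f\sim P$ and $f'\sim P'$.

A *design* is a finite set $X\subset[0,1]^d$. An *estimator* sees the values $f(X)$ of one path $f\sim\mathcal{GP}(0,K)$ and returns a law $\hat P$, from which new paths are drawn.

### 2.2 Assumptions

We assume that

$$K(\mathbf x,\mathbf x')=\prod_{j=1}^dK_j(x_j,x_j'),$$

where each $K_j$ is continuous and strictly positive definite on $[0,1]$. For $0<\nu\le2$, let $\mathcal K_\nu$ be the class of such factors for which $g\sim\mathcal{GP}(0,K_j)$ satisfies

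$$
\mathbb E\,g(x)^2\le1,\qquad \mathbb E\big(g(x+h)-2g(x)+g(x-h)\big)^2\le h^{2\nu}\tag{2}
$$

whenever $h>0$ and the arguments lie in $[0,1]$. Up to a constant multiple, the class contains Matérn kernels of smoothness $\nu<2$, smoother kernels such as the Gaussian, and nonstationary kernels of the same regularity.

The minimax risk of a design is

$$
\mathcal R_\nu(X)=\inf_{\hat P}\ \sup_{K_1,\dots,K_d\in\mathcal K_\nu}\mathbb E\min\{W_2(\hat P,P_K),1\}.\tag{3}
$$

The truncation at 1 does not affect the order. If $\hat P$ is replaced by the point mass at zero whenever its second moment exceeds 4, the new untruncated loss is at most three times the old truncated loss.

### 2.3 Sparse grids

Let $\mathcal U_t=\{i2^{-t}:1\le i<2^t\}$ and $m_t=2^t-1$. Enumerate these nested sets so that $\mathcal U_t=\{u_1,\dots,u_{m_t}\}$, with $u_1=1/2$. A *generalized sparse grid* is a finite union of full grids $\mathcal U_{t_1}\times\dots\times\mathcal U_{t_d}$. The *classical sparse grid* $\mathcal U(\eta,d)$ is the union over $|\vec t|:=\sum_jt_j=\eta$.

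Let $L_j$ be the infinite lower triangular Cholesky factor of $[K_j(u_a,u_b)]_{a,b}$. Then

$$
f(u_{a_1},\dots,u_{a_d})=\big((L_1\otimes\dots\otimes L_d)Z\big)_{\mathbf a}\tag{4}
$$

for one array $Z$ of independent standard normals. By triangularity, the data on a full grid involve only the corresponding leading block of $Z$.

We separate the kernel into a variance and normalized factors:

$$\kappa_j=K_j(u_1,u_1),\qquad \sigma^2=\prod_j\kappa_j,\qquad R_j=K_j/\kappa_j.$$

### 2.4 Likelihood on a full grid

For $Y\in\mathbb R^{p_1\times p_2\times p_3}$ and $D=p_1p_2p_3$, maximizing the Kronecker likelihood amounts to finding

$$
\ell(Y)=\inf_{\Sigma_1,\Sigma_2,\Sigma_3\succ0}\Big\{\log\frac{\langle Y,(\Sigma_1\otimes\Sigma_2\otimes\Sigma_3)^{-1}Y\rangle}{D}+\sum_{i=1}^3\frac{\log\det\Sigma_i}{p_i}\Big\}.\tag{5}
$$

The objective is unchanged by rescaling any $\Sigma_i$. When a minimizer exists and is unique up to these rescalings, let $\hat\Sigma(Y)$ be its first matrix, scaled to have top left entry 1.

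Suppose $Y=c(A_1\otimes A_2\otimes A_3)Z$, with $c\ne0$ and invertible lower triangular $A_i$. Substituting $\Sigma_i=A_i\Sigma_i'A_i^\top$ gives

$$
\hat\Sigma(Y)=\frac{A_1\hat\Sigma(Z)A_1^\top}{(A_1)_{11}^2},\qquad
\ell(Y)=\ell(Z)+\log c^2+\sum_i\frac{\log\det(A_iA_i^\top)}{p_i}.\tag{6}
$$

This identity is the reason no conditioning assumption is needed.

## 3 Learning a sampler with sparse grids

Let $d\ge3$ and let $n$ be large. We vary three coordinates at a time. For $j\le3$, let $(j,j',j'')$ be the cyclic shift of $(1,2,3)$ that starts at $j$. For $j>3$, let it be $(j,1,2)$.

For $\vec t\in\mathbb N^3$, let $Y^j_{\vec t}$ be the data on the full grid with levels $t_1,t_2,t_3$ in directions $j,j',j''$ and level 1 elsewhere. Let $Z^j_{\vec t}$ be the corresponding block of $Z$.

Fix an integer $t_0\ge3$ with $2^{t_0-3}\ge C_0$, where $C_0$ is the absolute constant of Lemma A.1. Call $\vec t$ *admissible* if $|\vec t|\ge2\max_it_i+t_0$. That lemma applies to every admissible grid.

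### 3.1 Factors

Coarse features of a factor matter most, so we estimate them on thin grids that are fine in the other two directions. Let $T$ be the largest integer with $4^T\le\gamma_0n$, where $\gamma_0$ is a small absolute constant. For $t_0\le t\le T$, put

$$\rho_t=t^{-2}+T^{-1}+(T+1-t)^{-2}.$$

Let $s$ be maximal with $2^{t+2s}\le n\rho_t$, and set $\hat R_{j,t}=\hat\Sigma(Y^j_{(t,s,s)})$. Denote its leading $m_{t-1}\times m_{t-1}$ block by $\hat R^-_{j,t}$. The estimate $\hat R_j$ of $R_j(\mathcal U_T,\mathcal U_T)$ is defined by

$$
\hat R_j^{-1}=\big[\hat R_{j,t_0}^{-1}\big]+\sum_{t=t_0+1}^T\Big(\big[\hat R_{j,t}^{-1}\big]-\big[(\hat R^-_{j,t})^{-1}\big]\Big),\tag{7}
$$

where brackets denote padding with zeros to size $m_T$. Thus level $t$ supplies the conditional law of the new points given the old ones, as in the treatment of monotone missing data by Anderson (1957).

### 3.2 Variance

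Let $b(\vec t)$ be the mean of $\ell(Z^j_{\vec t})$ after clipping to $[-1,1]$. This number does not depend on $K$. Put

$$y^j(\vec t)=\ell(Y^j_{\vec t})-b(\vec t),\qquad v_j(t)=m_t^{-1}\log\det R_j(\mathcal U_t,\mathcal U_t).$$

By (4) and (6),

$$
y^j(\vec t)=\log\sigma^2+v_j(t_1)+v_{j'}(t_2)+v_{j''}(t_3)+\big(\ell(Z^j_{\vec t})-b(\vec t)\big).\tag{8}
$$

To isolate $\log\sigma^2$, we track $v_j$ up to a level near $\frac13\log_2n$. Moving one level at a time would divide the budget among order $\log n$ steps. The following construction crosses order $\log\log n$ levels in each step.

**Two families of grids.** Let $k=\lfloor\frac16\log_3\log_2n\rfloor$. Let $\mathcal B\subset\{0,\dots,3^k-1\}^3$ consist of the triples whose ternary digits, at each of the $k$ positions, form a permutation of $(0,1,2)$. Define $\mathcal A$ in the same way, allowing only cyclic shifts.

Then $|\mathcal A|=3^k$ and $|\mathcal B|=6^k$. In both families, each coordinate is uniformly distributed on $\{0,\dots,3^k-1\}$, and the three coordinates sum to $h_k=\frac32(3^k-1)$. Averaging (8) over either family therefore gives the same deterministic terms. For the same budget, the grids indexed by $\mathcal A$ can be $2^k$ times larger.

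**Estimation algorithm.** Put $a_r=3\cdot9^k+rk$, and let $J$ be maximal with $3^k2^{3a_J+h_k}\le n$. Then $J\asymp\log n/\log\log n$. Carry out the following for $j=1,2,3$.

1. *Short steps.* Start from $\hat v_j(t_0)=m_{t_0}^{-1}\log\det\hat R_{j,t_0}$. For $t_0\le t<a_0+3^k$, take $s$ maximal with $2^{t+2s}\le n/9^k$ and set
$$\hat v_j(t+1)=\hat v_j(t)+y^j(t+1,s,s)-y^j(t,s,s).$$
Let $V_{j,0}$ be the average of $\hat v_j(a_0+i)$ over $0\le i<3^k$.

2. *Long steps.* For $0\le r<J$, take $s_r$ maximal with $6^k2^{a_r+2s_r+h_k}\le n/J$. Put $o_r=3^k(r\bmod3^k)$ and $\vec c_r=(a_r,s_r+o_r,s_r-o_r)$. Set
$$
V_{j,r+1}=V_{j,r}+\frac1{3^k}\sum_{\vec i\in\mathcal A}y^j\big(\vec c_r+(k,0,0)+\vec i\big)-\frac1{6^k}\sum_{\vec i\in\mathcal B}y^j(\vec c_r+\vec i).\tag{9}
$$

Finally, set

$$
\log\hat\sigma^2=\frac1{3^k}\sum_{\vec i\in\mathcal A}y^1\big((a_J,a_J,a_J)+\vec i\big)-\sum_{j=1}^3V_{j,J}.\tag{10}
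$$

### 3.3 Sampler

**Sampling algorithm.** Let $\mathcal I_t$ denote piecewise linear interpolation on $\mathcal U_t$, with linear extrapolation on the two end intervals. Let $\hat\phi_{j,a}$ be $\mathcal I_T$ applied to column $a$ of the Cholesky factor of $\hat R_j$. Give index $a$ the level $t(a)=\min\{t\ge t_0:a\le m_t\}$.

The estimator $\hat P$ is the conditional law, given the data, of

$$
\hat f(\mathbf x)=\hat\sigma\sum_{\substack{\mathbf a\in\{1,\dots,m_T\}^d\\ \sum_jt(a_j)\le\frac34\log_2n}}\zeta_{\mathbf a}\prod_{j=1}^d\hat\phi_{j,a_j}(x_j),\tag{11}
$$

where the $\zeta_{\mathbf a}$ are fresh standard normals. If any required quantity is undefined, we return $\hat f=0$.

**Complexity.** Since $\sum_t\rho_t\le5$, Section 3.1 uses at most $5dn$ points. In each of three directions, the short steps use at most $8n$ points and the long steps at most $2n$. Equation (10) uses at most $n$ more. The design is thus a generalized sparse grid with $O(n)$ points. A draw from (11) has $O(n^{3/4}(\log n)^{d-1})$ terms.

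## 4 Comparison of designs

For fixed $d\ge3$, $0<\nu\le2$ and large $n$, Theorems A.3, A.5 and A.6 give the following bounds.

| Design with $n$ points | Minimax risk $\mathcal R_\nu$ |
|---|---|
| Any design | $\ge c\,r_\nu(n)$ |
| Generalized sparse grid of Section 3 | $\le C\,r_\nu(n)$ |
| Classical sparse grid | $\le C\,r_\nu(n)(\log n)^{(d-1)/2}$ |
| Any Cartesian grid | $\ge c\,n^{-\min\{2\nu,d-1\}/(2d)}$ |
| Any Latin hypercube | $\ge c$ |

For example, take $d=6$ and $\nu=3/2$. Sparse grids give error $n^{-1/2+o(1)}$, while no Cartesian grid improves on $n^{-1/4}$.

## 5 Conclusion

With at least three continuous, strictly positive definite factors, separability makes the law of a centered GP learnable from one noise-free path. Over the classes $\mathcal K_\nu$, the optimal error has order (1), and generalized sparse grids attain it.

The results are asymptotic and assume exact observations. In particular, the $\log\log n$ gain identifies the minimax order but is irrelevant at practical sample sizes. We have not treated observation noise, sequential designs, or the cost of solving (5).

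## A Theorems

We use the following standard facts (Vershynin, 2018; Tsybakov, 2009).

- A $\lambda$-Lipschitz function of a standard normal vector deviates from its mean by more than $\lambda s$ with probability at most $2e^{-s^2/2}$. Its variance is at most the mean squared norm of its gradient (Poincaré's inequality).
- For $p\le N$, the singular values of a standard normal $p\times N$ matrix lie within $\sqrt p+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$.
- A symmetric $q\times q$ matrix with independent random signs above a zero diagonal has norm at most $C\sqrt q$ with probability at least $1-4e^{-q}$.
- If two laws have Kullback–Leibler (KL) divergence at most $1/2$, the two error probabilities of any test between them sum to at least $1/2$.

### A.1 Likelihood on one full grid

The grids of Section 3.1 can be very unbalanced. We therefore need an error bound for the first factor in terms of its own size $p_1$, even when the other factors have order $D$ unknown entries.

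**Lemma A.1.** *Let $Z\in\mathbb R^{p_1\times p_2\times p_3}$ be standard normal, with $p=\max_ip_i$ and $D=p_1p_2p_3\ge C_0p^2$. There are a set $\Omega$ of arrays and a Lipschitz function $\xi$ with the following properties. All constants, including $C_0$, are absolute.*

*(a) The set $\Omega$ is invariant under orthogonal transformations of each index, and $\mathbb P(Z\notin\Omega)\le Ce^{-D^{1/3}}$.*

*(b) On $\Omega$, the matrix $S=\hat\Sigma(Z)$ is defined and*

$$\|S-I\|\le\min\{1/2,\ C(p_1D^{-1/2}+D^{-1/12})\}.$$

*Moreover, $\mathbb E[1_\Omega\|S-I\|^2]\le Cp_1^2/D$.*

*(c) We have $|\xi|\le1$, $\xi=\ell$ on $\Omega$, and $\mathbb E(\partial\xi/\partial Z_{\mathbf a})^2\le C/D^2$ for every entry $\mathbf a$.*

*Proof.* **Step 1: a good set.** For a $p_i\times p_i$ matrix $A$, let $A^{(i)}$ denote its action on index $i$, and put $|A|=\|A\|_F/\sqrt{p_i}$. Let $Z_{(i)}$ be the $p_i\times(D/p_i)$ flattening of $Z$. Put $\varepsilon=C_1p/\sqrt D$, and let $G$ be the set of arrays satisfying

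$$
\Big\|\frac{p_i}{D}Z_{(i)}Z_{(i)}^\top-I\Big\|\le\varepsilon,\qquad
|\langle A^{(i)}Z,B^{(i')}Z\rangle|\le\varepsilon D|A||B|\tag{12}
$$

for all $i\ne i'$ and all traceless symmetric $A,B$. This set is orthogonally invariant. For large $C_1$, the first condition fails with probability at most $Ce^{-p}$.

For the second condition we use the moment argument of Pisier (2014). Let $Z_c$, $c\le p_3$, be the $p_1\times p_2$ slices, and put

$$\Xi=\sum_c\big(Z_c\otimes Z_c-\mathbb E\,Z_c\otimes Z_c\big).$$

Tracelessness gives $|\langle A^{(1)}Z,B^{(2)}Z\rangle|\le\|\Xi\|\|A\|_F\|B\|_F$.

For an independent copy $Z'$, the matrices $X_c=(Z_c+Z_c')/\sqrt2$ and $X_c'=(Z_c-Z_c')/\sqrt2$ are independent and standard normal. They satisfy

$$Z_c\otimes Z_c-Z_c'\otimes Z_c'=X_c\otimes X_c'+X_c'\otimes X_c.$$

Let $q$ be even, and let $\|\cdot\|_q$ be the Schatten norm. Jensen's inequality gives

$$
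\mathbb E\|\Xi\|_q^q\le2^q\,\mathbb E\Big\|\sum_cX_c\otimes X_c'\Big\|_q^q
=2^q\sum_{c_1,\dots,c_q}\big(\mathbb E\operatorname{tr}X_{c_1}^\top X_{c_2}\cdots X_{c_{q-1}}^\top X_{c_q}\big)^2.
$$

Each expected trace is nonnegative by Wick's formula, and is at most $\mathbb E\|X_1\|_q^q$ by Hölder's inequality. The expected traces sum to $\mathbb E\|\sum_cX_c\|_q^q=p_3^{q/2}\mathbb E\|X_1\|_q^q$.

Take $q=2p$. Then $\mathbb E\|X_1\|_q^q\le(C\sqrt p)^q$, so $\mathbb E\|\Xi\|^q\le(Cp\sqrt{p_3})^q$. Markov's inequality, applied to each pair of indices, gives $\mathbb P(Z\notin G)\le Ce^{-p}$. Since $p\ge C_0$, this is at most $1/2$ for large $C_0$.

**Step 2: a constrained minimizer.** Let $\mathcal D$ be the set of triples $H$ of traceless symmetric matrices with $\|H_i\|\le\delta$. Put $|H|^2=\sum_i|H_i|^2$ and

$$
Q_Z(H)=\frac1D\Big\langle Z,\bigotimes_i(I+H_i)Z\Big\rangle,\qquad
F_Z(H)=\log Q_Z(H)-\sum_i\frac{\log\det(I+H_i)}{p_i}.
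$$

Thus $F_Z$ is the objective in (5) at $\Sigma_i^{-1}=I+H_i$.

Let $Z\in G$ and $\varepsilon\le\delta\le1/2$. By (12), $\|A^{(i)}Z\|^2\le2D|A|^2$ for symmetric $A$. If $A$ is also traceless, then $|\langle Z,A^{(i)}Z\rangle|\le\varepsilon D|A|$. For $H\in\mathcal D$ and a traceless symmetric direction $E$, it follows that

$$
|Q_Z-1|\le C\delta,\qquad|\partial_EQ_Z|\le C\delta|E|,\qquad|\partial_E^2Q_Z|\le C\delta|E|^2.\tag{13}
$$

For example, a term of the second derivative is $D^{-1}\langle E_1^{(1)}Z,(I+H_3)^{(3)}E_2^{(2)}Z\rangle$. Its absolute value is at most $(\varepsilon+2\delta)|E_1||E_2|$.

The determinant terms contribute at least $(1+\delta)^{-2}|E|^2$ to $\partial_E^2F_Z$. Fix $\delta$ small enough that $\partial_E^2F_Z\ge|E|^2/2$ and $|F_Z|\le1$ on $\mathcal D$. Let $\tilde H(Z)$ be the unique minimizer over $\mathcal D$.

For symmetric $A$ we have $\langle Z,AZ\rangle-\langle Z',AZ'\rangle=\langle Z-Z',A(Z+Z')\rangle$. Together with the preceding bounds, this shows that for $Z,Z'\in G$, uniformly on $\mathcal D$,

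$$
|F_Z-F_{Z'}|\le\frac{C\|Z-Z'\|}{\sqrt D},\qquad
|\partial_EF_Z-\partial_EF_{Z'}|\le\frac{C|E|\,\|Z-Z'\|}{\sqrt D}.\tag{14}
$$

Take $E=\tilde H(Z')-\tilde H(Z)$. Optimality and strong convexity give $\partial_EF_Z(\tilde H(Z'))\ge|E|^2/2$ and $\partial_EF_{Z'}(\tilde H(Z'))\le0$. Hence $|E|\le C\|Z-Z'\|/\sqrt D$.

**Step 3: concentration.** For a unit vector $v$, the function $v^\top\tilde H_i(Z)v$ is Lipschitz on $G$ with constant $\lambda=C\sqrt{p_i/D}$. Extend it to a $\lambda$-Lipschitz function $\varphi_v$ on all arrays.

The matrix $\mathbb E[1_G\tilde H_i]$ is traceless and commutes with every orthogonal matrix, so it is zero. Thus $\mathbb E[\varphi_v\mid G]=0$. Since $\operatorname{Var}\varphi_v\le\lambda^2$ and $\mathbb P(G)\ge1/2$, we obtain $|\mathbb E\varphi_v|\le2\lambda$. Concentration and a $1/4$-net of at most $9^{p_i}$ unit vectors give

$$
\mathbb P\Big(Z\in G,\ \|\tilde H_i\|>C\sqrt{p_i(p_i+s)/D}\Big)\le e^{-s}\qquad(s\ge0).\tag{15}
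$$

Let $\Omega$ be the part of $G$ on which none of these three events occurs for $s=D^{1/3}$. As $D^{1/3}\le p$, part (a) follows. On $\Omega$ we have $\|\tilde H_i\|\le Cp/\sqrt D\le C/\sqrt{C_0}$, which is less than $\delta$ for large $C_0$.

**Step 4: removing the constraint.** On $\Omega$, the precision matrices $\Theta_i=I+\tilde H_i$ give a strict local minimum of (5), modulo rescaling. Every other positive definite triple is reached at $s=1$ by a curve $\Theta_i^{1/2}e^{sB_i}\Theta_i^{1/2}$ with symmetric $B_i$.

Along this curve, the objective is the logarithm of a nonnegative combination of exponentials, plus an affine function. It is therefore convex. So the local minimum is global and is unique modulo rescaling.

The matrix $S$ is $(I+\tilde H_1)^{-1}$ divided by its top left entry, and hence $\|S-I\|\le C\|\tilde H_1\|$. Part (b) follows from (15) and $p_1\le\sqrt D$.

For (c), let $\xi(Z)$ be

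$$\inf_{Z'\in G}\Big\{\min_{\mathcal D}F_{Z'}+C\|Z-Z'\|/\sqrt D\Big\},$$

clipped to $[-1,1]$, with $C$ as in (14). This function equals $\ell$ on $\Omega$ and is $C/\sqrt D$-Lipschitz. It is invariant under permutations of each index. Its $D$ partial derivatives therefore have equal second moments, and these sum to at most $C/D$. ∎

**Lemma A.2.** *Fix $j$, and let $\mathcal T$ be a set of distinct admissible triples with $|\vec t|\in\{\eta-1,\eta\}$. Write $\xi_{\vec t}=\xi(Z^j_{\vec t})$. Then*

$$\operatorname{Var}\sum_{\vec t\in\mathcal T}\xi_{\vec t}\le C|\mathcal T|2^{-\eta}.$$

*Proof.* The blocks indexed by $\vec t$ and $\vec s$ share at most $2^{\eta-\|\vec t-\vec s\|_1/2}$ entries. Poincaré's inequality, Cauchy–Schwarz and Lemma A.1(c) bound the variance by

$$C4^{-\eta}\sum_{\vec t,\vec s\in\mathcal T}2^{\eta-\|\vec t-\vec s\|_1/2}\le C|\mathcal T|2^{-\eta}.\qquad∎$$

### A.2 Rate of convergence

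**Theorem A.3.** *Fix $d\ge3$. For all large $n$, there are a generalized sparse grid with at most $n$ points and an estimator $\hat P$, depending only on $n$ and $d$, with the following properties.*

*(a) For every $0<\nu\le2$ and all $K_1,\dots,K_d\in\mathcal K_\nu$,*

$$\mathbb E\min\{W_2(\hat P,P_K),1\}\le Cr_\nu(n).$$

*(b) For any fixed continuous, strictly positive definite factors, $W_2(\hat P,P_K)\to0$ in probability.*

*Proof.* Replacing $n$ by a constant multiple does not change the order of (1). It therefore suffices to analyze the method of Section 3.

**Step 1: admissibility.** In Section 3.1, we have $n\rho_t\ge4^t/\gamma_0$, so $2^{t+2s}\ge4^t/(4\gamma_0)$. Together with $t\ge t_0$, this gives admissibility for small $\gamma_0$.

For large $n$, the short steps are admissible because $t_0\le t<s$. The triples in (10) are admissible because their coordinates are all asymptotic to $\frac13\log_2n$. In the long steps,

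$$|\vec t|\sim\log_2n,\qquad 3\cdot9^k\le t_1\le(\tfrac13+o(1))\log_2n,\qquad|t_2-t_3|\le2\cdot9^k+3^k,$$

which again gives admissibility.

There are $O(\log^2n)$ grids, each with at least $n/\log^3n$ points. Let $\Omega$ now denote the intersection of their events from Lemma A.1. Then $\mathbb P(\Omega^c)\le C/n$.

**Step 2: interpolation.** For $g_j\sim\mathcal{GP}(0,K_j)$ and $t\ge t_0$, put

$$e_t=\max_j\sup_x\mathbb E(g_j-\mathcal I_tg_j)(x)^2,$$

and let $e_{t_0-1}=\max_j\sup_xK_j(x,x)$. Continuity gives $e_t\to0$.

Under (2), we have $e_t\le C4^{-\nu t}$. To see this, let $\bar{\mathcal I}_t$ be piecewise linear interpolation on $\mathcal U_t\cup\{0,1\}$. At each point, $(\bar{\mathcal I}_t-\mathcal I_t)g_j$ and $(\bar{\mathcal I}_t-\bar{\mathcal I}_{t-1})g_j$ are second differences of step $2^{-t}$, multiplied by numbers in $[-1,1]$. Summing root mean squares over the finer levels proves the bound.

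**Step 3: the factors.** Fix $j$, and let $L$ be the leading $m_T\times m_T$ block of $L_j$. Put $\Phi_j=\mathcal I_TL$, an operator from $\mathbb R^{m_T}$ to $L_2[0,1]$. Let $\Pi_t$ and $\Pi_{\ge t}$ project onto the indices of level $t$ and of level at least $t$.

We have $\|\mathcal I_T\|^2\le C2^{-T}$. For $t>t_0$,

$$\sum_{b>m_{t-1}}L_{ab}^2=\operatorname{Var}\big(g_j(u_a)\mid g_j(\mathcal U_{t-1})\big)\le e_{t-1}.$$

Also $\sum_bL_{ab}^2\le e_{t_0-1}$. Consequently,

$$\|\Phi_j\Pi_{\ge t}\|_F^2\le Ce_{t-1}\qquad(t_0\le t\le T).\tag{16}$$

Let $S_t=\hat\Sigma(Z^j_{(t,s,s)})$ for the grid used at level $t$. Put $M_{t_0}=S_{t_0}^{-1/2}$. For $t>t_0$, separate old and new indices and put

$$
S_t=\begin{pmatrix}A&B^\top\\B&E\end{pmatrix},\qquad
M_t=(E-BA^{-1}B^\top)^{-1/2}\begin{pmatrix}-BA^{-1}&I\end{pmatrix}.
$$

Block inversion gives $M_t^\top M_t=S_t^{-1}-\operatorname{diag}(A^{-1},0)$. Pad the $M_t$ with zeros and stack them into a block lower triangular matrix $M$. Equations (6) and (7) give

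$$\kappa_j\hat R_j=LM^{-1}M^{-\top}L^\top.$$

On $\Omega$ we have $\|\Pi_t(M-I)\|\le C\|S_t-I\|$. Since $\sum_t2^t/\sqrt{n\rho_t}\le4\sqrt{\gamma_0}$, Lemma A.1(b) shows that $\|M-I\|\le1/2$ for small $\gamma_0$ and large $n$.

Let a diagonal sign matrix $O$ act on index $j$ of $Z$. This preserves the law of $Z$ and the event $\Omega$, and it replaces $M$ by $OMO$. Therefore $\mathbb E[1_\Omega(I-M)(I-M)^\top]$ is diagonal. By Lemma A.1(b), its entries at level $t$ are at most $C4^t/(n\rho_t)$.

Put $\Psi_j=\Phi_jM^{-1}$, so that $\Psi_j-\Phi_j=\Phi_j(I-M)M^{-1}$. Using (16) and $\|M^{-1}\|\le2$, we obtain

$$
\mathbb E\big[1_\Omega\|\Psi_j-\Phi_j\|_F^2\big]\le\frac Cn\sum_{t=t_0}^T\frac{4^te_{t-1}}{\rho_t}.\tag{17}
$$

Under (2), the right side is bounded as follows.

- For $\nu<1$, it is $O(n^{-\nu})$, using $\rho_t\ge(T+1-t)^{-2}$.
- For $\nu=1$, it is $O(T^2/n)$, using $\rho_t\ge1/T$.
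- For $\nu>1$, it is $O(1/n)$, using $\rho_t\ge t^{-2}$.

Under continuity alone, it is at most $C\sum_t4^{t-T}(T+1-t)^2e_{t-1}$, which tends to zero.

**Step 4: the variance.** The coordinates of $\mathcal A$ and $\mathcal B$ have the same distributions. Hence the deterministic terms of (8) telescope in the short and long steps, leaving $3^{-k}\sum_{0\le i<3^k}v_j(a_r+i)$ in $V_{j,r}$. In (10) they leave exactly $\log\sigma^2$.

On $\Omega$, each noise term in (8) equals $\xi_{\vec t}-\mathbb E\xi_{\vec t}$ up to $Ce^{-D^{1/3}}$, by Lemma A.1(a) and (c). These discrepancies total $O(1/n)$. We bound the root mean square on $\Omega$ of each remaining contribution.

The initial error $m_{t_0}^{-1}\log\det S_{t_0}$ contributes $O(n^{-1/2})$. The short steps have $O(9^k)$ terms. By Lemma A.2 each has size $O(3^k/\sqrt n)$, so they contribute $O(27^k/\sqrt n)=O(\sqrt{\log n/n})$. The average in (10) contributes $O(\sqrt{8^k/n})$, by Lemma A.2 and the maximality of $J$.

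For the long steps, we first check that the sets $\vec c_r+\mathcal B$ are disjoint. Suppose the sets for $r\ne r'$ meet. Comparing first coordinates gives $|r-r'|<3^k$, so $|o_r-o_{r'}|\ge3^k$. Comparing the difference of the last two coordinates gives $|o_r-o_{r'}|\le3^k-1$, a contradiction.

Their union thus consists of $J6^k$ triples with $|\vec t|\in\{\eta-1,\eta\}$, where $\eta=\lfloor\log_2(n/(J6^k))\rfloor$. By Lemma A.2, the $\mathcal B$ terms in (9), summed over $r$, have variance at most

$$C6^{-2k}\cdot J6^k\cdot\frac{J6^k}{n}=\frac{CJ^2}{n}.$$

The same argument applies to $\mathcal A\subset\mathcal B$, with $3^k$ in place of $6^k$ and $\eta+k$ in place of $\eta$. Therefore

$$
\mathbb E\Big[1_\Omega\Big|\log\frac{\hat\sigma}{\sigma}\Big|\Big]\le\frac{C\log n}{\sqrt n\,\log\log n}.\tag{18}
$$

**Step 5: a coupling.** Work on $\Omega$. Both $LM^{-1}$ and the Cholesky factor of $\kappa_j\hat R_j$ are block lower triangular factors of the same matrix. They differ on the right by a block diagonal orthogonal matrix.

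Consequently, (11) has the law of $(\hat\sigma/\sigma)(\bigotimes_j\Psi_j)\Pi\zeta$, where $\Pi$ projects onto the retained indices. By (4), $(\bigotimes_j\Phi_j)\zeta$ can be realized as $\mathcal I_T^{\otimes d}f'$ for a fresh path $f'\sim P_K$. Changing one tensor factor at a time gives

$$
W_2(\hat P,P_K)\le C\Big|\frac{\hat\sigma}{\sigma}-1\Big|+C\sum_j\|\Psi_j-\Phi_j\|_F+C\sqrt{e_T}+\Big\|\Big(\bigotimes_j\Psi_j\Big)(I-\Pi)\Big\|_F.\tag{19}
$$

In case (b), the constant may depend on $\max_j\sup_xK_j(x,x)$.

Block triangularity and (16) give $\|\Psi_j\Pi_{\ge t}\|_F^2\le Ce_{t-1}$. Under (2), the square of the last term in (19) is therefore at most

$$C\sum_{\vec t\in\mathbb N^d:\ |\vec t|>\frac34\log_2n}4^{-\nu|\vec t|}\le Cn^{-\nu}.$$

Under continuity alone it tends to zero, since every discarded index has some level above $\frac3{4d}\log_2n$.

Finally, $\min\{|z-1|,1\}\le2|\log z|$ for $z>0$. Both claims now follow from (17)–(19) and $\mathbb P(\Omega^c)\le C/n$. ∎

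### A.3 Lower bounds

Choose positive weights $w_1,\dots,w_d$ that are linearly independent over $\mathbb Q$, and order $\mathbf a\in\mathbb N^d$ by $w\cdot\mathbf a$. The *staircase* $\Lambda$ of a design $X$ is the set of $\mathbf a$ for which the restriction of $\mathbf x^{\mathbf a-\mathbf1}$ to $X$ is not a combination of earlier monomials. Its use in experimental design goes back to Pistone and Wynn (1996).

Polynomials interpolate all data, so $|\Lambda|=|X|$. Multiplying a linear relation by $x_j$ shows that $\Lambda$ is downward closed. In particular,

$$\pi(\mathbf a):=a_1\cdots a_d\le|X|\qquad(\mathbf a\in\Lambda).$$

The next lemma reduces an arbitrary design to its staircase by taking a flat limit of kernels (compare Barthelmé and Usevich, 2021).

**Lemma A.4.** *Let $\Lambda$ be a staircase of a nonempty design $X$. Let $\theta_j:\mathbb N\to(-\infty,1]$, and put $\theta(\mathbf a)=\sum_j\theta_j(a_j)$. If $\sum_{\mathbf a\in\Lambda}\theta(\mathbf a)^2\le1/4$, then $\mathcal R_\nu(X)\ge c|\theta(\mathbf1)|$ for $0<\nu\le2$.*

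*Proof.* For $i=0,1$ and small $\tau>0$, put

$$
K_j^i(x,x')=\frac14\sum_{a\ge1}e^{i\,\theta_j(a)}(\tau^{2w_j}xx')^{a-1}.\tag{20}
$$

These kernels are strictly positive definite. They belong to $\mathcal K_2\subset\mathcal K_\nu$ for small $\tau$, since a second difference of $x^{a-1}$ is at most $a^2h^2$. The corresponding paths are

$$f=2^{-d}\sum_{\mathbf a}e^{i\,\theta(\mathbf a)/2}\tau^{w\cdot(\mathbf a-\mathbf1)}\zeta_{\mathbf a}\mathbf x^{\mathbf a-\mathbf1}.$$

Expand $f(X)$ in the staircase monomials, and divide the coefficient indexed by $\mathbf b$ by $2^{-d}\tau^{w\cdot(\mathbf b-\mathbf1)}$. This invertible transformation of the data gives

$$
e^{i\,\theta(\mathbf b)/2}\zeta_{\mathbf b}+\sum_{w\cdot\mathbf a>w\cdot\mathbf b}c_{\mathbf a\mathbf b}\,e^{i\,\theta(\mathbf a)/2}\tau^{w\cdot(\mathbf a-\mathbf b)}\zeta_{\mathbf a}.
$$

For fixed $X$ the coefficients $c_{\mathbf a\mathbf b}$ are bounded, because all monomials are bounded by 1. The sum therefore tends to zero in mean square as $\tau\to0$.

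Hence the KL divergence between the two laws of the data tends to

$$\frac12\sum_{\mathbf b\in\Lambda}\big(e^{\theta(\mathbf b)}-1-\theta(\mathbf b)\big)\le\frac18.$$

On the other hand, $W_2(P_{K^0},P_{K^1})$ is at least the difference between the root mean square norms of the paths. This tends to $2^{-d}|e^{\theta(\mathbf1)/2}-1|$. Apply the testing bound to the test that selects the law nearer to $\hat P$. ∎

**Theorem A.5.** *Fix $d\ge3$ and $0<\nu\le2$. For large $n$, every design $X$ with at most $n$ points has $\mathcal R_\nu(X)\ge cr_\nu(n)$. Consequently,*

$$\inf_{|X|\le n}\mathcal R_\nu(X)\asymp r_\nu(n).$$

*Proof.* The upper bound is Theorem A.3. For the lower bound, we may add points so that $|X|=n$.

**The case $\nu>1$.** At most $z(1+\log z)^{d-1}$ indices have $\pi(\mathbf a)\le z$. Thus only $O(n/\log^2n)$ indices have $\pi(\mathbf a)\le n/(\log n)^{d+1}$. Every other index of $\Lambda$ satisfies $0\le\log(n/\pi(\mathbf a))\le(d+1)\log\log n$. It follows that

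$$\sum_{\mathbf a\in\Lambda}\log^2\frac n{\pi(\mathbf a)}\le Cn(\log\log n)^2.$$

Apply Lemma A.4 with $\theta_j(a)=\epsilon\log(n^{1/d}/a)$ and $\epsilon=c/(\sqrt n\log\log n)$. Then $\theta(\mathbf1)=\epsilon\log n$, as required.

**The case $\nu\le1$.** We use Assouad's method. Let $\psi_1=1$ and $\psi_a(x)=\sqrt2\cos((a-1)\pi x)$ for $a\ge2$. Put $\lambda_a=c_0a^{-2\nu-1}$ and $\phi(x)=(\sqrt{\lambda_a}\psi_a(x))_a$.

For a finitely supported symmetric matrix $B$ with $\|B\|\le1/2$, let

$$K_1^B(x,x')=\langle\phi(x),(I+B)\phi(x')\rangle.$$

This kernel is strictly positive definite. It belongs to $\mathcal K_\nu$ for small $c_0$, because $\sum_a\lambda_a\min\{1,(ah)^4\}\le Cc_0h^{2\nu}$. Take all other factors equal to $K_1^0$.

Orthonormalize the $n$ vectors $\bigotimes_j\phi(x_j)$, $\mathbf x\in X$, to obtain $z_1,\dots,z_n$. After the corresponding fixed transformation, the data have covariance $[\langle z_i,((I+B)\otimes I)z_{i'}\rangle]$. Its eigenvalues lie in $[1/2,3/2]$.

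Let $N_a$ be the total squared norm of the components of $z_1,\dots,z_n$ with first index $a$. Then $\sum_aN_a=n$. Suppose $B$ and $B'$ differ only in entries $(a,b)$ and $(b,a)$, by $2\epsilon$. The Gaussian KL formula and Bessel's inequality give

$$
\mathrm{KL}\le C\sum_i\|((B-B')\otimes I)z_i\|^2=4C\epsilon^2(N_a+N_b).\tag{21}
$$

Put $n_t=\sum_{2^{t-1}\le a<2^t}N_a$. We choose a set $\mathcal T$ of levels and a number $\bar n$ such that $\max\{n_t,4^t\}\le\bar n$ for $t\in\mathcal T$.

- If $\nu<1$, take $\mathcal T=\{\lfloor\log_4n\rfloor\}$ and $\bar n=n$.
- If $\nu=1$, put $q=\lfloor\frac18\log_2n\rfloor$ and $\bar n=2n/q$. Take the levels in $(q,2q]$ with $n_t\le\bar n$. There are at least $q/2$ of them.

At each chosen level, select $2^{t-2}$ indices with $N_a\le4\bar n2^{-t}$. For selected indices $a<b$ of the same level $t$, set

$$B_{ab}=B_{ba}=\epsilon_t\omega_{ab},\qquad\epsilon_t^2=\gamma2^t/\bar n,$$

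with independent random signs $\omega_{ab}$. All other entries are zero.

For small $\gamma$ and large $n$, the set $\mathcal G$ of sign patterns with $\|B\|\le1/2$ has probability at least $3/4$. By (21), two patterns in $\mathcal G$ that differ in one sign give KL divergence at most $1/2$.

We next separate the laws $P_\omega$ of the paths. Let $U,V$ be coupled centered vectors with covariances $A,A'$ of norm at most $\lambda$. Then

$$A-A'=\mathbb E(U-V)U^\top+\mathbb E\,V(U-V)^\top,$$

so $\|A-A'\|_F^2\le4\lambda\,\mathbb E\|U-V\|^2$.

Apply this at each level $t$ to the coefficients of the path along the orthonormal functions $\psi_a(x_1)$, $2^{t-1}\le a<2^t$. Their covariance is $\lambda_1^{d-1}[\sqrt{\lambda_a\lambda_b}(I+B)_{ab}]$. Summing over levels gives

$$
W_2^2(P_\omega,P_{\omega'})\ge c\,\varrho(\omega,\omega')^2,\qquad
\varrho^2:=\sum_{t\in\mathcal T}\lambda_{2^t}\epsilon_t^2\,\#\{\text{differing signs at level }t\}.
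$$

The largest value $\Delta$ of $\varrho$ satisfies

$$\Delta^2\asymp\frac1{\bar n}\sum_{t\in\mathcal T}4^{(1-\nu)t}\asymp r_\nu(n)^2.$$

Given $\hat P$, let $\hat\omega\in\mathcal G$ index a nearest law. The triangle inequality gives $W_2(\hat P,P_\omega)\ge c\varrho(\hat\omega,\omega)$.

For each sign, the patterns that lie in $\mathcal G$ both before and after flipping it have probability at least $1/2$. By the testing bound, the probability that $\omega\in\mathcal G$ and this sign is estimated wrongly is at least $1/8$. Thus $\mathbb E[1_{\mathcal G}\varrho^2]\ge\Delta^2/8$. Since $\varrho\le\Delta$, we get $\mathbb E[1_{\mathcal G}\varrho]\ge\Delta/8$. As $\Delta\to0$, the truncation in (3) has no effect on this bound. ∎

**Theorem A.6.** *Fix $d\ge3$ and $0<\nu\le2$, and let $X$ have $n$ points, with $n$ large.*

*(a) If $X=\mathcal U(\eta,d)$, then $\mathcal R_\nu(X)\le Cr_\nu(n)(\log n)^{(d-1)/2}$.*

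*(b) If $X$ is a Cartesian product of arbitrary finite sets, then $\mathcal R_\nu(X)\ge cn^{-\min\{2\nu,d-1\}/(2d)}$.*

*(c) If some coordinate takes $n$ distinct values on $X$, as in a Latin hypercube, then $\mathcal R_\nu(X)\ge c$.*

*Proof.* (a) Run Section 3 with budget parameter $n'=2^{\eta-d+1}$. Every triple it uses has $2^{|\vec t|}\le3n'$, so its grid lies in $\mathcal U(\eta,d)$. Since $n\asymp2^\eta\eta^{d-1}$, the bound $Cr_\nu(n')$ proves the claim.

(b) Let the sides have $p_1\le\dots\le p_d$ points. On $X$, the power $x_j^{p_j}$ is a combination of lower powers, so the staircase is $\prod_j\{1,\dots,p_j\}$. Apply Lemma A.4 with $\theta_d(1)=\frac12(p_d/n)^{1/2}$ and all other values zero. As $p_d\ge n^{1/d}$, this gives $\mathcal R_\nu(X)\ge cn^{-(d-1)/(2d)}$.

Next, divide $[0,1]$ into $2p_1$ equal intervals. At least $p_1$ of them have no first coordinate of $X$ in their interior. On each of these, place a rescaled copy of a fixed smooth bump with integral zero and height $cp_1^{-\nu}$. Call the sum $g$. For small $c$, we have $|g|\le1/2$, and its second differences are at most $h^\nu/2$ in absolute value.

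Compare the kernel $K^0$ from (20) with the kernel obtained by adding $g(x)g(x')$ to its first factor. Both belong to the class for small $\tau$, and they give identical laws on $X$. Consider the coefficient of the path along $g(x_1)/\|g\|_{L_2}$. As $\tau\to0$, its standard deviations under the two kernels tend to $0$ and $2^{1-d}\|g\|_{L_2}$. Hence $\mathcal R_\nu(X)\ge cp_1^{-\nu}\ge cn^{-\nu/d}$.

(c) Suppose the first coordinates are distinct. Choose $w_1=1$ and $w_j>n$ for $j>1$. By the Vandermonde determinant, the staircase is $\{(a,1,\dots,1):a\le n\}$. Apply Lemma A.4 with $\theta_1(1)=1/2$ and all other values zero. ∎

### A.4 Two dimensions

**Theorem A.7.** *Let $d=2$ and $0<\nu\le2$, and allow estimators to observe the entire path. The minimax risk (3) is still positive. Moreover, no sequence of estimators converges to $P_K$ in probability, in $W_2$, for every $K_1,K_2\in\mathcal K_\nu$.*

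*Proof.* Put $\|g\|_*=\max\{\|g\|_\infty,\|g''\|_\infty\}$. Let $g(x)=c\sum_{a\ge0}2^{-a}\zeta_ax^a$, with $c$ small enough that $\mathbb E\|g\|_*^2\le1/2$. Its covariance $K_0$ belongs to $\mathcal K_2$.

Take independent copies $g_i,h_i$ of $g$, and put

$$
f(x,y)=\sum_{i\ge1}2^{-i/2}g_i(x)h_i(y),\qquad
G=\sum_{i\ge1}2^{-i}g_i\otimes g_i,\qquad H=\sum_{i\ge1}2^{-i}h_i\otimes h_i.
$$

Series of this form occur in the theory of rotatable arrays (Aldous, 1981). Given $(h_i)$, the path $f$ is a GP with kernel $K_0\otimes H$. Given $(g_i)$, the same path is a GP with kernel $G\otimes K_0$.

The support of the law of $g$ contains all polynomials, so it is all of $C[0,1]$. Each of the two sequences is therefore almost surely dense, which makes $G$ and $H$ strictly positive definite.

Let $\mathcal E$ be the event that $\sum_i2^{-i}\|g_i\|_*^2\le1$ and $\sum_i2^{-i}\|h_i\|_*^2\le1$. By Markov's inequality and independence, $\mathbb P(\mathcal E)\ge1/4$. On $\mathcal E$, both $G$ and $H$ belong to $\mathcal K_2$.

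The two product kernels differ almost surely, because $G(0,0)$ and $H(0,0)$ are independent and have no atoms. Write $\bar W=\min\{W_2,1\}$. For every estimator $\hat P(f)$, the triangle inequality gives

$$
\mathbb E\big[1_{\mathcal E}\bar W(\hat P,P_{K_0\otimes H})\big]+\mathbb E\big[1_{\mathcal E}\bar W(\hat P,P_{G\otimes K_0})\big]
\ge\mathbb E\big[1_{\mathcal E}\bar W(P_{K_0\otimes H},P_{G\otimes K_0})\big]>0.
$$

The right side does not depend on the estimator. In the first term on the left, drop the restriction on $(g_i)$ and condition on $(h_i)$. In the second, do the reverse. Each term is then bounded by an average of risks at kernels in the class, which proves the first claim.

For a consistent sequence of estimators, both averages would tend to zero by dominated convergence. This proves the second claim. ∎

## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis*, 11:581–598.

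Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association*, 52:200–203.

Aston, J. A. D., Pigoli, D., and Tavakoli, S. (2017). Tests for separability in nonparametric covariance operators of random surfaces. *Annals of Statistics*, 45:1431–1461.

Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 42:17–57.

Chen, H. and Tuo, R. (2024). Gaussian processes sampling with sparse grids under additive Schwarz preconditioner. arXiv:2408.00206.

Constantinou, P., Kokoszka, P., and Reimherr, M. (2017). Testing separability of space-time functional processes. *Biometrika*, 104:425–437.

Derksen, H., Makam, V., and Walter, M. (2022). Maximum likelihood estimation for tensor normal models via castling transforms. *Forum of Mathematics, Sigma*, 10:e50.

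Ding, L., Tuo, R., and Shahrampour, S. (2021). A sparse expansion for deep Gaussian processes. arXiv:2112.05888.

Franks, C., Oliveira, R., Ramachandran, A., and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gerard, D. and Hoff, P. (2015). Equivariant minimax dominators of the MLE in the array normal model. *Journal of Multivariate Analysis*, 137:32–49.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. Preprint. Cited from memory; no proof here relies on it.

Loh, W.-L. (2005). Fixed-domain asymptotics for a subclass of Matérn-type Gaussian random fields. *Annals of Statistics*, 33:2344–2394.

Pisier, G. (2014). Random matrices and subexponential operator spaces. *Israel Journal of Mathematics*, 203:223–273.

Pistone, G. and Wynn, H. P. (1996). Generalised confounding with Gröbner bases. *Biometrika*, 83:653–666.

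Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Santner, T. J., Williams, B. J., and Notz, W. I. (2003). *The Design and Analysis of Computer Experiments*. Springer.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. (1996). Maximum likelihood estimation under a spatial sampling scheme. *Annals of Statistics*, 24:2049–2057.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wilson, J., Borovitskiy, V., Terenin, A., Mostowsky, P., and Deisenroth, M. (2020). Efficiently sampling functions from Gaussian process posteriors. In *International Conference on Machine Learning*, pages 10292–10302.

Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Annals of Statistics*, 21:1567–1590.

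Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, 99:250–261.
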